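# Exact limits of cluster subsampling for sparse longitudinal linear models with independent nuisance covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that covariates are known for $n$ subjects but responses can be measured for only $r$ of them. We study how accurately a low-dimensional parameter can be estimated when there are $p$ nuisance coefficients, at most $s$ of them nonzero. The model is linear, with Gaussian within-subject errors, bounded parameters and known error and covariate distributions. The nuisance covariates are i.i.d., bounded, symmetric and independent of the bounded covariates of interest. Let $s\to\infty$, $p/s\to\infty$ and $s\log(p/s)/r\to a<\infty$. First, when $\log\log n=o\{\log(p/s)\}$, we find the exact asymptotic minimax risk over all estimators and all sequential, response-dependent cluster subsampling schemes. It is the optimal-design variance with the error covariance $\Pi_0$ replaced by $\Pi_0+\tau K$, where $K$ is the within-subject covariance of a nuisance covariate. The constant $\tau$ solves $\log\det(I+\tau\Pi_0^{-1}K)=2a$, capped at the largest permitted squared norm of the nuisance parameter. Response-free Poisson sampling attains this risk, with an estimator that uses exhaustive search. Second, we show by example that the condition on $n$ cannot be weakened to $\log\log n\le\lambda\log(p/s)$ for any $\lambda>0$.

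*Key words and phrases:* A-optimality, longitudinal data, measurement constraints, minimax lower bound, sequential sampling, sparsity.

## 1. Introduction

In many longitudinal studies the covariates are already on file, while each subject's responses must be bought. The analyst then has two decisions to make: which subjects to measure, and how to use the within-subject correlation (Liang and Zeger, 1986). Optimal subsampling usually fixes an estimator and minimizes its asymptotic variance over the sampling probabilities. This leaves open what a different estimator, or a scheme that reacts to the responses already measured, could achieve. The question matters most when the number of covariates exceeds the subsample size (the HD-scenario), because the same few responses must also be used to learn the nuisance parameter.

### 1.1 Related work

Zhang et al. (2021) and Wang et al. (2024) studied weighted and unweighted response-free estimators in fixed dimension, and Shao et al. (2025) treated high-dimensional nuisance parameters. Our starting point is Shan et al. (2026), who extended these methods to longitudinal data. Their Theorems 7 and 8 give variances that do not involve the sparsity $s$. Their Assumption (A.7) requires $s\log p=o(r^{1/2})$, and they give no lower bound over estimators.

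More is known for independent univariate observations without subsampling. Cai and Guo (2017) obtained minimax rates for confidence intervals. For Gaussian designs with known covariance, Javanmard and Montanari (2018) went beyond square-root sparsity, and Bellec and Zhang (2022) proved efficiency of an adjusted debiased Lasso when $s\log(p/s)=o(r)$. For the whole coefficient vector, Verzelen (2012) studied minimax rates and Guo et al. (2024) found the sharp constant when $s\log(p/s)=o(r)$.

The closest result in our regime is that of Reeves et al. (2019). They showed that recovery of a binary sparse vector changes from impossible to almost exact at a threshold given by Gaussian channel capacity. Their impossibility theorem concerns i.i.d. Gaussian designs, $s\le p^{1/2-c}$ and a large signal-to-noise ratio, and it does not give the variance of a single coefficient. Arias-Castro et al. (2013) bounded the benefit of adaptive measurements in sparse estimation, up to a logarithmic factor. To our knowledge, no exact efficiency bound is available for a prespecified coefficient when $s\log(p/s)$ is proportional to $r$, $s=o(p)$, and observations are chosen sequentially from a pool.

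### 1.2 Our contributions

We work in a linear submodel of Shan et al. (2026) with independent, symmetric nuisance covariates, specified in Assumptions (C.1)–(C.3) below.

1. When $\log\log n=o\{\log(p/s)\}$, Theorem 1 gives a lower bound for every sequential scheme and every estimator. Part of the nuisance signal can be neither learned nor balanced out, and it acts as additional correlated noise.

2. Theorem 2 attains the bound, including its constant, by response-free sampling. For such pools, sequential use of the responses therefore brings no first-order minimax gain. Under the design of Shan et al. (2026), their unweighted variance is uniformly attainable if and only if $s\log(p/s)=o(r)$.

3. Theorem 3 shows that the restriction on $n$ is sharp in order. If $\log(n/r)\ge(p/s)^\lambda$ for a fixed $\lambda\in(0,1)$, then a two-step scheme beats the bound for an explicit, nonempty range of sparsity levels and signal strengths.

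### 1.3 Organization

Section 2 presents the lower bound and the matching estimator. Section 3 treats very large pools, and Section 4 discusses what remains open. The Supplementary Material, which follows the references, contains all proofs.

## 2. Minimax risk of cluster subsampling under the HD-scenario

For the $i$-th subject, let
$$Y_i=Z_i\theta+U_i\gamma+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $Y_i\in\mathbb R^m$, $Z_i\in\mathbb R^{m\times d}$ and $U_i\in\mathbb R^{m\times p}$. For a constant $B>0$, the parameter space is
$$\Theta=\{(\theta,\gamma):\|\theta\|\le1,\ \|\gamma\|\le B,\ \|\gamma\|_0\le s\}.$$

A *sequential scheme* sees all covariates and measures at most $r\le n$ distinct clusters, one at a time. Each choice may depend on all covariates, the earlier responses and independent randomness. Given a nonsingular $d\times d$ matrix $D$, the risk of a scheme and an estimator $\hat\theta$ is
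$$\sup_\Theta\ rE\|D(\hat\theta-\theta)\|^2 .$$
This covers the A- and L-optimality criteria. Let $R_n$ be the infimum of the risk over all schemes and estimators. Limits are taken as $r\to\infty$, under the following conditions.

**(C.1)** The triples $(Z_i,U_i,\varepsilon_i)$ are i.i.d., and their three components are independent. The error is $N(0,\Pi_0)$ and $Z_i$ is bounded. Both $\Pi_0$ and $E(Z_i^{\rm T}Z_i)$ are positive-definite.

**(C.2)** The columns of $U_i$ are i.i.d. from a bounded law $\nu$ on $\mathbb R^m$ that is symmetric about zero and has positive-definite covariance $K$.

**(C.3)** $s\to\infty$, $L:=\log(p/s)\to\infty$ and $sL/r\to a\in[0,\infty)$.

**(C.4)** $\log\log n=o(L)$.

The quantities $m,d,B,D,\Pi_0,\nu$ and the law of $Z_i$ are fixed. They and $s$ are treated as known, which strengthens the lower bound. Under (C.1)–(C.2), both projection matrices in the decorrelated scores of Shan et al. (2026) vanish, so the lower bound is not caused by any difficulty in estimating them. Assumption (C.3) implies $s=o(r)$ and $\log p=o(r)$. If $p\ge r^{1+c}$ for some $c>0$, Assumption (C.4) allows every pool size that is polynomial in $r$.

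### 2.1 Lower bound for sequential cluster subsampling

Define
$$\Sigma(u)=\Pi_0+uK,\qquad \mathcal C(u)=\tfrac12\log\det(I_m+u\Pi_0^{-1}K),\qquad \tau=\min\{B^2,\mathcal C^{-1}(a)\}.$$
Let $\mathcal G_n$ be the set of functions $g$ with $0\le g\le n/r$ and $Eg(Z_1)=1$. Each such $g$ defines response-free probabilities $rg(Z_i)/n$. Put
$$M(g,u)=E\{g(Z_1)Z_1^{\rm T}\Sigma(u)^{-1}Z_1\},\quad V(g,u)={\rm tr}\{DM(g,u)^{-1}D^{\rm T}\},\quad V_n(u)=\inf_{g\in\mathcal G_n}V(g,u),$$
with $V(g,u)=\infty$ when $M(g,u)$ is singular.

**Theorem 1.** *Under Assumptions (C.1)–(C.4),*
$$R_n\ge V_n(\tau)-o(1).$$
*Moreover, suppose that, uniformly on $\Theta$, a scheme measures $r-o(r)$ clusters on average and satisfies $r^{-1}E\sum_{i\ {\rm measured}}Z_i^{\rm T}\Sigma(\tau)^{-1}Z_i\to M(g,\tau)$ for a fixed $g$ with $V(g,\tau)<\infty$. Then every estimator based on this scheme has risk at least $V(g,\tau)-o(1)$.*

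**Remark 1.** A Poisson scheme with expected size $r$, in one or two steps, exceeds $r+r^{2/3}$ clusters with probability at most $e^{-cr^{1/3}}$. Truncating it there shows that Theorem 1 also applies to such schemes, with the pilot counted in $r$.

**Remark 2.** Selection can change the law of the measured covariates by about $r\log(n/r)$ in Kullback–Leibler divergence. This can far exceed the order $r$ that exponential bounds for i.i.d. designs can absorb. We therefore give the estimator, but not the sampler, a random shortlist of columns containing the support of $\gamma$. We prove that the sampler cannot locate most of this shortlist, and so spends only $o(r)$ of its divergence on that part.

### 2.2 Response-free unweighted estimator attaining the bound

Fix $g\in\mathcal G_n$ and an integer $J\ge2$. Write $\Omega=\Sigma(\tau)^{-1}$, $M=M(g,\tau)$ and $\kappa={\rm tr}(\Omega K)$. Let $\phi_\Gamma$ denote the $N(0,\Gamma)$ density.

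(i) Draw a Poisson subsample with probabilities $rg(Z_i)/n$ and measure its first $r-\lceil r^{2/3}\rceil$ clusters. If it has fewer, set $\hat\theta=0$.

(ii) Average $M^{-1}Z_i^{\rm T}\Omega Y_i$ over the first $\lceil r^{1/2}\rceil$ measured clusters, and project the result onto the unit ball to obtain $\tilde\theta$. For the remaining $N$ clusters put $Y_i^\circ=Y_i-Z_i\tilde\theta$, and divide them into $J$ folds whose sizes differ by at most one.

(iii) If $\tau=B^2$, set $\hat\gamma_j=0$ for every fold $j$. Otherwise let $\mathcal I$ index the other folds, and compute
$$\tilde\gamma=\frac1{|\mathcal I|\kappa}\sum_{i\in\mathcal I}U_i^{\rm T}\Omega Y_i^\circ,\qquad 
\ell(v)=\max_{u\in[0,4B^2]\cap r^{-1}\mathbb Z}\ \sum_{i\in\mathcal I}\log\phi_{\Sigma(u)}(Y_i^\circ-U_iv).\tag{2.2}$$
Let $\mathcal V=\{v\in r^{-1/2}\mathbb Z^p:\|v\|_0\le s,\ \|v\|\le B\}$ and $\rho_r=\{\log(pr)/r\}^{1/4}$. Define $\hat\gamma_j$ to maximize
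$$\ell(v)-(1+1/J)L\|v\|_0\quad\text{over }v\in\mathcal V\text{ with }\|v-\tilde\gamma\|_\infty\le2\rho_r.$$
Ties are broken lexicographically, and $\hat\gamma_j=0$ if no vector is feasible.

(iv) With $j(i)$ denoting the fold of cluster $i$, set
$$\hat\theta=\tilde\theta+M^{-1}\frac1N\sum_iZ_i^{\rm T}\Omega\,(Y_i^\circ-U_i\hat\gamma_{j(i)}).\tag{2.3}$$

Step (iii) is a complexity-penalized likelihood in the spirit of Barron and Cover (1991). Step (iv) uses cross-fitting (Chernozhukov et al., 2018), although $\hat\gamma_j$ need not be consistent when $a>0$.

**Theorem 2.** *Under Assumptions (C.1)–(C.3), let $g=g_n\in\mathcal G_n$ satisfy $V(g_n,\tau)=O(1)$. For every $\eta>0$ there is a $J$ such that the risk of (2.3) is at most $(1+\eta)V(g_n,\tau)+o(1)$. Consequently, if (C.4) also holds, then*
$$R_n=V_n(\tau)+o(1).$$

**Remark 3.** In this submodel, the oracle probabilities of Shan et al. (2026) are proportional to a bounded function $g(Z_i)$ once $n/r$ is large. With the correct working correlation, their Theorem 8 gives the covariance $M(g,0)^{-1}$. Under (C.1)–(C.4), the best risk with that design is $V(g,\tau)$, which equals $V(g,0)$ exactly when $a=0$. Thus, if the estimator may be changed, their sparsity requirement can be relaxed to $s\log(p/s)=o(r)$ and no further.

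**Remark 4.** Suppose that $B^2\ge\mathcal C^{-1}(a)$. For $m=1$, the variance is multiplied by exactly $e^{2a}$. For $m>1$, the loss depends on the type of effect. Take $m=3$, $K=I_3$, $a=1$ and compound symmetry with unit variance and correlation $0.8$. Then $(1+\tau/2.6)(1+5\tau)^2=e^2$, so $\tau\approx0.314$. The variance is multiplied by about $1.12$ for a covariate that is constant within subjects, and by about $2.57$ for a within-subject contrast.

## 3. Two-step cluster subsampling from a very large pool

When (C.4) fails, a pilot need not identify the active covariates. It only has to produce a list short enough for the second step to balance. The following scheme combines marginal screening (Fan and Lv, 2008) with the classical greedy rule for balancing vectors (Spencer, 1977). Using early measurements to direct later ones is also the idea of distilled sensing (Haupt et al., 2011).

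Let $\tau=B^2$. Fix a bounded $g\ge0$ with $Eg(Z_1)=1$ and $V(g,\tau)<\infty$, and constants $\alpha\in(0,1)$ and $u\in(0,B^2)$. Define $\Omega,M,\kappa$ as in Section 2.2.

(i) Scan the first half of the pool, accepting each cluster with probability $g(Z_i)/\sup g$, until $\lceil\alpha r\rceil$ have been measured. Compute $\tilde\theta$ from the first $\lceil r^{1/2}\rceil$ of them, and $\tilde\gamma$ in (2.2) from the rest. Let $\hat S=\{l:|\tilde\gamma_l|>(u/s)^{1/2}\}$.

(ii) Divide $\hat S$ into $k=\lfloor\frac12\log_2(n/r)\rfloor$ blocks, possibly empty, of size at most $\lceil|\hat S|/k\rceil$. Put $x_i=U_i^{\rm T}\Omega Z_iM^{-1}D^{\rm T}\in\mathbb R^{p\times d}$ and scan the second half of the pool. A cluster is eligible if, on the rows of every block, $x_i$ has negative inner product with the sum of the matrices already accepted in this step. Each zero inner product is resolved by a fair coin. Accept eligible clusters with probability $g(Z_i)/\sup g$ until $r$ clusters have been measured in total.

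The estimator is (2.3) with $\hat\gamma_j=0$, summed over the measured clusters not used for $\tilde\theta$. If either half of the pool is exhausted, set $\hat\theta=0$.

**Theorem 3.** *Under Assumptions (C.1)–(C.3), suppose that $\log(n/r)\ge(p/s)^\lambda$ for a fixed $\lambda\in(0,1)$, and that*
$$\mathcal C(B^2)\le a<\frac{B^2\,{\rm tr}\{\Sigma(B^2)^{-1}K\}}{2(1-\lambda)}.\tag{3.4}$$
*Then $g,\alpha,u$ can be chosen so that the risk of the two-step scheme is at most $(1-c)V_n(\tau)$ for some $c>0$ and all large $r$.*

**Remark 5.** As $B\to0$, the ratio of $2\mathcal C(B^2)$ to $B^2{\rm tr}\{\Sigma(B^2)^{-1}K\}$ tends to one. Hence, for every $\lambda$, the range (3.4) is nonempty when $B$ is small. Taking $p=r^2$ and the smallest $n$ allowed in Theorem 3 gives $\log\log n=\lambda L+o(1)$. So the $o(L)$ in (C.4) cannot be replaced by any fixed positive multiple of $L$.

## 4. Concluding remarks

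In the linear model (C.1)–(C.3), we have determined how far cluster subsampling can be improved for pools satisfying (C.4), and shown that this condition is sharp in order. The lower bound also applies to any larger model that contains this one.

Three questions remain. First, the upper bound uses independence and symmetry of the nuisance covariates, and we do not know the exact risk for dependent covariates or nonlinear links. Second, the estimator of Section 2.2 searches over sparse vectors, and we do not know whether its risk is attainable in polynomial time when $0<\tau<B^2$. Third, Theorem 3 does not identify the minimax risk for very large pools, nor does it show that responses are necessary for the improvement.

## Supplementary Material

After multiplying (2.1) by $\Pi_0^{-1/2}$, we may assume that $\Pi_0=I_m$. Write $h(\Gamma)=\frac12\log\det(2\pi e\Gamma)$, so that $h\{\Sigma(u)\}=h(I_m)+\mathcal C(u)$. Positive constants $c,C$ do not depend on $r$ or on $(\theta,\gamma)$. Measured clusters are indexed by $t$, in order of selection, and ${\rm KL}$ denotes Kullback–Leibler divergence.

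### S1. An auxiliary lemma

**Lemma 1.** *Fix $\sigma\in(0,1]$ and $\eta>0$. For $\|v\|\le2B$, let $e_1,\dots,e_N$ be i.i.d. copies of $Uv+\sigma\varepsilon$, where $(U,\varepsilon)$ has the law in (C.1)–(C.2). Let $f$ be their density and $\Gamma=\sigma^2I_m+\|v\|^2K$. There are $c,C,\rho>0$, not depending on $v$ or $N$, such that each of the following has probability at least $1-Ce^{-cN}$:*

*(i) $\|N^{-1}\sum_te_te_t^{\rm T}-\Gamma\|\le\eta$;*

*(ii) $N^{-1}\sum_t\log f(e_t)\le-h(\Gamma)+\eta$, provided that $\|v\|_\infty\le\rho$.*

*Proof.* The $e_t$ are uniformly sub-Gaussian, so (i) follows from Bernstein's inequality.

For (ii), write $f(y)=E\phi_{\sigma^2I}(y-Uv)$ and replace the columns of $U$, one at a time, by $N(0,K)$ vectors. The third derivatives of $\phi_{\sigma^2I}$ are bounded, so $\sup_y|f(y)-\phi_\Gamma(y)|\le C\sum_l|v_l|^3\le C\rho$. Thus
$$\log f(y)\le\log\phi_\Gamma(y)+\log\{1+C\rho/\phi_\Gamma(y)\}.$$
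For $\rho\le1$, the last term lies between $0$ and $C(1+\|y\|^2)$. It tends to zero uniformly on compact sets as $\rho\to0$, so its mean at $y=e_t$ is at most $\eta/2$ for small $\rho$. Since $E\log\phi_\Gamma(e_t)=-h(\Gamma)$, Bernstein's inequality gives (ii). ∎

### S2. Proof of Theorem 1

Fix a sequence of schemes, padded to measure exactly $r$ clusters. Give $\theta$ the prior $N(0,r^{-1/2}I_d)$. We may project $D\hat\theta$ onto the image of the unit ball under $D$. The event $\|\theta\|>1$ then contributes $o(1/r)$ to the Bayes mean squared error, so it suffices to bound that error from below.

Suppose first that $\tau>0$. Fix $u\in(0,\tau)$ and $\sigma\in(0,1)$ such that the concave increasing function $F(x)=\mathcal C(xu/\sigma^2)$ satisfies $F(1)<a$. Write $\varepsilon_t=\sigma\varepsilon_t'+\bar\sigma\varepsilon_t''$, where $\bar\sigma^2=1-\sigma^2$ and the two vectors are independent standard normal.

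For $\gamma$ we use the sparse superposition prior (Joseph and Barron, 2012). Form $s$ disjoint sections of $\lfloor p/s\rfloor$ columns. Independently choose a uniform index $\iota_j$ in each section $j$, and set $\gamma_{\iota_j}=b:=(u/s)^{1/2}$. All other coordinates are zero.

Put $\delta=(\log n)^{-2}$ and $k=\lfloor\delta^2\lfloor p/s\rfloor\rfloor$. By (C.3)–(C.4),
$$s\log k=(a+o(1))r,\qquad s\log(1/\delta)=o(r).\tag{S.1}$$
The shortlist $T_j$ consists of $\iota_j$ and $k-1$ other columns of section $j$, called *decoys*, drawn uniformly and independently of everything else. Let $T=\bigcup_jT_j$. Given $T$, the $\iota_j$ are independent and uniform on the $T_j$.

**Step 1. Removing the pool.** Let $\mathcal H_t$ consist of the covariates and responses of the first $t$ measured clusters. Let $\omega$ denote all pool covariates and the scheme's randomness. The likelihood of $(\omega,Y_1,\dots,Y_t)$ depends on the data only through $\mathcal H_t$. Thus $(\theta,\gamma)$ is conditionally independent of $\omega$ given $\mathcal H_t$.

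It follows that $\mathcal H_r$ is sufficient. The experiment can be generated by drawing $(Z_t,U_t)$ from a law $q_t$ that depends only on $\mathcal H_{t-1}$, and then drawing an independent error.

The sequence $(Z_t,U_t,\varepsilon_t)_{t\le r}$ is one of at most $n^r$ ordered samples from the pool. Given $(\theta,\gamma)$, its law therefore has density at most $n^r$ relative to i.i.d. sampling. The chain rule yields
$$\sum_{t=1}^rE\,{\rm KL}\{q_t(dU\mid Z_t)\,\|\,\nu^{\otimes p}\}\le r\log n.\tag{S.2}$$

**Step 2. A comparison experiment.** Call column $l$ *flagged* at time $t$ if $P(\gamma_l\ne0\mid\mathcal H_{t'})>\delta$ for some $t'<t$. Let $\mathcal E_t$ be the set of these columns, and let $\mathcal E=\mathcal E_r$. Doob's maximal inequality gives
$$E|\mathcal E|\le\sum_lP(\gamma_l\ne0)/\delta=s/\delta.\tag{S.3}$$
For $l\in T$, define $\tilde U_{tl}$ to be the column $U_{tl}$ if $l\notin\mathcal E_t$, and a fresh draw from $\nu$ otherwise. Let $P$ be the joint law of all these variables.

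Define a second law $Q$ by changing one step. After drawing $Z_t$, draw the columns in $T\setminus\mathcal E_t$ independently from $\nu$. Then draw the remaining columns from their conditional law under $q_t$. Flags are the same functions of the history as before. On null histories we use any versions of the conditional laws that respect the bounds on the covariates.

Under $Q$, given $T$, the triples $(\tilde U_t,\varepsilon_t',\varepsilon_t'')$ are i.i.d., and $\tilde U_t$ has independent columns with law $\nu$. Each triple is independent of $(\theta,\gamma)$, the past and $Z_t$.

To compare $P$ and $Q$ we use a form of Shearer's inequality (see Madiman and Tetali, 2010). For any law $q$ of $(u_1,\dots,u_p)$ and any set $S$ of columns, the chain rule and convexity give
$${\rm KL}(q_S\|\nu^{\otimes S})\le\sum_{l\in S}E\,{\rm KL}\{q(du_l\mid u_1,\dots,u_{l-1})\|\nu\}.$$
The sum over all $l$ equals ${\rm KL}(q\|\nu^{\otimes p})$. Under $P$, given $(\mathcal H_{t-1},Z_t)$, the set $T\setminus\mathcal E_t$ is independent of $U_t$ and contains each column with probability at most $\delta+\delta^2$. Hence (S.2) gives
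$${\rm KL}(P\|Q)\le2\delta r\log n=o(r).\tag{S.4}$$

Call an event *overwhelming* if its complement has $Q$-probability at most $e^{-cr}$ for some $c>0$ and all large $r$. An intersection of $e^{o(r)}$ such events with a common $c$ is overwhelming. For every event $H$, data processing gives $P(H)\log\{1/Q(H)\}\le{\rm KL}(P\|Q)+\log2$. By (S.4), overwhelming events therefore have $P$-probability tending to one.

**Step 3. Likelihood bounds under $Q$.** We use a first-moment comparison of planted and null models, as in Achlioptas and Coja-Oghlan (2008). For $A\subset[s]=\{1,\dots,s\}$, put
$$Y'_t(A)=b\sum_{j\in A}\tilde U_{t\iota_j}+\sigma\varepsilon_t',\qquad\Gamma_A=\sigma^2I_m+(|A|/s)uK.$$
Give each $\iota'\in\prod_{j\in A}T_j$ the weight
$$k^{-|A|}\prod_{t=1}^r\frac{\phi_{\sigma^2I}\{Y_t'(A)-b\sum_{j\in A}\tilde U_{t\iota'_j}\}}{\phi_{\Gamma_A}\{Y_t'(A)\}}.$$
Let $\Lambda_A$ be the total weight. For $S\subset A$, let $\Lambda_{A,S}$ be the weight of those $\iota'$ that agree with $\iota$ exactly on $S$.

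Given $(T,\tilde U)$, $\Lambda_A$ is the likelihood ratio of $Y'(A)$ relative to i.i.d. $N(0,\Gamma_A)$ vectors. Thus, for any fixed $\epsilon>0$,
$$Q(\Lambda_A\le e^{-\epsilon r})\le e^{-\epsilon r}.\tag{S.5}$$

Now average over the entries of the decoy columns, holding the true columns and the errors fixed. The conditional mean of $\Lambda_{A,S}$ is at most
$$k^{-|S|}\prod_t\frac{f\{Y_t'(A\setminus S)\}}{\phi_{\Gamma_A}\{Y_t'(A)\}},$$
where $f$ is the density of $Y_t'(A\setminus S)$. Since $b\to0$, Lemma 1(ii) applies to the numerator. Lemma 1(i) applies to the denominator. By Markov's inequality and a union bound over the $3^s=e^{o(r)}$ pairs $S\subset A$, the event
$$\log\Lambda_{A,S}\le r\{F(|A|/s)-F(|A\setminus S|/s)\}-|S|\log k+\epsilon r\quad\text{for all }S\subset A$$
is overwhelming.

By concavity, the term in braces is at most $F(1)|S|/|A|$. Choose $x_0\in(0,1)$ and $c_0>0$ with $F(1)/x_0+c_0<a$, and call $A$ *large* if $|A|\ge x_0s$. Using (S.1), we obtain the overwhelming event
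$$\log\Lambda_{A,S}\le r(\epsilon-c_0|S|/s)\quad\text{for all large }A\text{ and all }S\subset A.\tag{S.6}$$

**Step 4. Few shortlists contain a flagged column.** Fix $\eta>0$ and take $\epsilon=c_0\eta/4$. Under $Q$, given $\mathcal D=(T,\tilde U,Y'([s]))$, the posterior probability of the true subvector $\iota_S$ is $\sum_{S'\supset S}\Lambda_{[s],S'}/\Lambda_{[s]}$. By (S.5)–(S.6), on an overwhelming event this is at most $e^{-\epsilon r}$ for all $S$ with $|S|\ge\eta s$.

Consider any randomized rule based on $\mathcal D$ that names such a set $S$ and a value for $\iota_S$. On that event, it can be correct only by naming a value whose posterior probability is at most $e^{-\epsilon r}$. Therefore
$$Q(\text{the rule is correct})\le e^{-cr}.\tag{S.7}$$

Under $Q$,
$$Y_t=Z_t\theta+Y_t'([s])+\bar\sigma\varepsilon_t''+\sum_{l\in T\cap\mathcal E_t}(U_{tl}-\tilde U_{tl})\gamma_l .$$
So the whole history can be simulated from $\mathcal D$ and independent randomness, provided that one is told whether $\gamma_l\ne0$ whenever a column $l$ becomes flagged. If $|\mathcal E|\le N_0:=\lceil s/\delta^2\rceil$, these answers, padded with zeros, form a binary string of length $N_0$ with at most $s$ ones. By (S.1), there are at most $(eN_0/s)^s=e^{o(r)}$ such strings.

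Apply (S.7) to the rule that guesses the string uniformly, runs the simulation, and names the columns for which it guessed a one. This gives
$$Q(|\mathcal E|\le N_0,\ |\mathcal E\cap{\rm supp}\,\gamma|\ge\eta s)\le e^{o(r)-cr}.$$
The $P$-probability of this event therefore tends to zero. Also $P(|\mathcal E|>N_0)\le\delta$ by (S.3). Since $\eta$ is arbitrary, $|\mathcal E\cap{\rm supp}\,\gamma|=o_P(s)$.

Under $P$, the decoys are independent of the history given $\gamma$. The expected number of flagged decoys is thus at most $\delta^2E|\mathcal E|\le\delta s$. Hence the set $\hat A=\{j:T_j\cap\mathcal E=\emptyset\}$ satisfies
$$|\hat A|/s\to1\quad\text{in }P\text{-probability}.\tag{S.8}$$

**Step 5. Information in the directions of $Z$.** Stack the clusters, so that $Z\in\mathbb R^{mr\times d}$ and $y_A=Y'(A)+\bar\sigma\varepsilon''\in\mathbb R^{mr}$. Under $Q$, the density of $y_A$ given $(T,\tilde U)$ is
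$$f_A(y)=k^{-|A|}\sum_{\iota'}\phi_I\Big(y-b\sum_{j\in A}\tilde U_{\cdot\,\iota_j'}\Big).$$
Differentiating this Gaussian convolution gives
$$H_A:=-\nabla^2\log f_A(y_A)=\bar\sigma^{-2}(I-C_A),\qquad C_A={\rm Cov}_Q(\varepsilon''\mid T,\tilde U,y_A).$$
In particular, $H_A\preceq\bar\sigma^{-2}I$ always. If the $Y'_t(A)$ were i.i.d. $N(0,\Gamma_A)$, the conditional covariance would be $C_A^0=I-\bar\sigma^2\Sigma_A^{-1}$, where $\Sigma_A=I_r\otimes\Sigma(u|A|/s)$. Note that $\sigma^2I\preceq C_A^0\preceq I$.

By Bayes' formula, the divergence of the conditional law of $\varepsilon''$ from this Gaussian counterpart equals
$$E_Q(\log\Lambda_A\mid T,\tilde U,y_A)-\log\{f_A(y_A)/\phi_{\Sigma_A}(y_A)\}.\tag{S.9}$$
Fix $\epsilon\in(0,1)$ and a large $A$. By (S.6), $\log\Lambda_A\le2\epsilon r$ on an overwhelming event, and we always have $\log\Lambda_A\le C(r+\|Y'(A)\|^2)$. The Cauchy–Schwarz inequality then gives $E_Q(\log\Lambda_A-2\epsilon r)_+\le e^{-cr}$. By Markov's inequality, the first term of (S.9) is at most $3\epsilon r$ on an overwhelming event. The likelihood ratio in the second term satisfies the analogue of (S.5). Thus, on an overwhelming event, (S.9) is at most $4\epsilon r$ for all large $A$.

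Let $\lambda_i$ be the eigenvalues of $\tilde C_A=(C_A^0)^{-1/2}C_A(C_A^0)^{-1/2}$. A Gaussian law maximizes entropy for a given covariance, so (S.9) is at least
$$\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\ge\tfrac14\sum_i(1-\lambda_i)_+^2.$$
Define $G_A=(C_A^0)^{1/2}(I-\tilde C_A)_+(C_A^0)^{1/2}$. Then
$$0\preceq G_A\preceq I,\qquad H_A\preceq\Sigma_A^{-1}+\bar\sigma^{-2}G_A,\qquad{\rm tr}\,G_A\le4r(m\epsilon)^{1/2},\tag{S.10}$$
where the last inequality holds on the overwhelming event just described.

It remains to show that a sequentially chosen $Z$ cannot align with $G_A$. Under $Q$, symmetry lets us write $(\tilde U_t,\varepsilon_t',\varepsilon_t'')$ as an independent random sign $\zeta_t$ times a triple with the same law. Condition on these latter triples and on $(\theta,\gamma,T)$. Then $G_A=\zeta\bar G_A\zeta$, where $\zeta={\rm diag}(\zeta_tI_m)$ and $\bar G_A$ is fixed.

For a unit vector $e\in\mathbb R^d$, let $x=(\zeta_tZ_te)_{t\le r}$. The sign $\zeta_t$ is independent of the past and of $Z_t$. If $\|Z_t\|^2\le C_1$, successive conditioning therefore gives $E\exp(v^{\rm T}x)\le\exp(C_1\|v\|^2/2)$ for every $v$. Integrating over $v\sim N\{0,\bar G_A/(2C_1)\}$ yields
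$$E\exp\{x^{\rm T}\bar G_Ax/(4C_1)\}\le\det(I-\bar G_A/2)^{-1/2}\le\exp({\rm tr}\,\bar G_A/2).$$
Here $x^{\rm T}\bar G_Ax=e^{\rm T}Z^{\rm T}G_AZe$. Apply Markov's inequality to the $d$ coordinate vectors $e$ and use (S.10). On an overwhelming event, ${\rm tr}(Z^{\rm T}G_AZ)\le Cr\epsilon^{1/2}$ for all large $A$.

This event has $P$-probability tending to one, and $\epsilon$ is arbitrary. Using (S.8), (S.10) and, on the exceptional event, $H_A\preceq\bar\sigma^{-2}I$, we conclude that
$$E_P(Z^{\rm T}H_{\hat A}Z)\preceq E_P\sum_tZ_t^{\rm T}\Sigma(u)^{-1}Z_t+o(r)I_d.\tag{S.11}$$

**Step 6. The risk bound.** Return to $P$, and reveal $T$ and $(\iota_j)_{j\notin\hat A}$ to the estimator. The set $\hat A$ is a function of $(\mathcal H_r,T)$, and $U_{tl}=\tilde U_{tl}$ whenever $l\in T_j$ with $j\in\hat A$. The posterior density of $\theta$ is therefore proportional to
$$\exp(-r^{1/2}\|\theta\|^2/2)\,f_{\hat A}\Big(Y-b\sum_{j\notin\hat A}U_{\cdot\,\iota_j}-Z\theta\Big).$$
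At the true $\theta$, the argument of $f_{\hat A}$ is $y_{\hat A}$.

This posterior is a finite Gaussian mixture. By integration by parts and the Cauchy–Schwarz inequality, its covariance dominates the inverse of the posterior mean of its negative log-density Hessian. This is the van Trees argument (Gill and Levit, 1995). Convexity of $X\mapsto{\rm tr}(DX^{-1}D^{\rm T})$ and (S.11) now give
$$rE\|D(\hat\theta-\theta)\|^2\ge{\rm tr}\big[D\{M(g_n,u)+\eta_rI_d\}^{-1}D^{\rm T}\big],\qquad 0<\eta_r\to0.\tag{S.12}$$
Here $g_n$ is the density of the average law of the $r$ selected $Z_t$, relative to the population law. The selected clusters are distinct members of the pool, so $g_n\in\mathcal G_n$.

If $\tau=0$, take $\gamma=0$ instead. The posterior precision is then $r^{1/2}I_d+Z^{\rm T}Z$, so (S.12) holds with $u=0$.

For a suitable $C$, the function $g_n'=(g_n+C\eta_r)/(1+C\eta_r)$ belongs to $\mathcal G_n$ and satisfies $M(g_n,u)+\eta_rI_d\preceq(1+C\eta_r)M(g_n',u)$. Thus (S.12) is at least $(1-o(1))V_n(u)$. Finally, $V_n(\tau)\le V(1,\tau)<\infty$ and
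$$\Sigma(u)^{-1}\preceq\{1+C(\tau-u)\}\Sigma(\tau)^{-1}.$$
Letting $u\uparrow\tau$ proves the first assertion. Under the hypothesis of the second assertion, $M(g_n,\tau)\to M(g,\tau)$, so it follows from (S.12) and the last display. ∎

### S3. Proof of Theorem 2

The Poisson sample is too small with probability at most $\exp(-r^{1/3}/2)$, which contributes $o(1)$ to the risk. Otherwise the measured clusters are i.i.d., with $Z_t$ having density $g$ relative to its population law and $(U_t,\varepsilon_t)$ unchanged. The matrix $M^{-1}$ is bounded, so $\Delta=\theta-\tilde\theta$ satisfies $\|\Delta\|\le2$ and $E\|\Delta\|^2\le Cr^{-1/2}$. All remainders below are uniform on $\Theta$.

**Step 1. The nuisance error.** Suppose that $\tau<B^2$. Fix a fold, and condition on a value of $\Delta$ with $\|\Delta\|\le r^{-1/8}$. Such values have probability tending to one.

For $v\in\mathcal V$, let $v^\circ$ be its restriction to ${\rm supp}\,\gamma$, and let $k(v)=\|v-v^\circ\|_0$. The integer vector $r^{1/2}v$ has $\ell_1$ norm at most $B(sr)^{1/2}$. Counting such vectors on at most $2s$ given coordinates shows that, for $0\le k\le s$,
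$$\#\{v\in\mathcal V:k(v)=k\}\le\binom pk2^{4s+B\sqrt{sr}}\le e^{kL+o(r)},\tag{S.13}$$
because $\log\binom pk\le kL+s$.

In particular $|\mathcal V|=e^{O(r)}$. A sub-Gaussian union bound then gives $\max_{v\in\mathcal V}\sum_t\|U_t(\gamma-v)+\varepsilon_t\|^2=O_P(r)$. Replacing $\Delta$ by zero therefore changes $\ell(v)$ by $o_P(r)$, uniformly in $v$. We make this replacement when proving the next two bounds.

Put $H(v)=|\mathcal I|\,h\{\Sigma(\|\gamma-v\|^2)\}$. The expected Gaussian log-likelihood is maximized at the true covariance. Lemma 1(i) and (S.13) thus give, for every deterministic sequence $x_r=o(r)$,
$$\max_{v\in\mathcal V:\,k(v)L\le x_r}|\ell(v)+H(v)|=o_P(r).\tag{S.14}$$

For general $v$, let $e_t=U_t(\gamma-v^\circ)+\varepsilon_t$, with density $f$. It is independent of $U_t(v-v^\circ)$, so for every $u$,
$$E\prod_{t\in\mathcal I}\frac{\phi_{\Sigma(u)}\{e_t-U_t(v-v^\circ)\}}{f(e_t)}=1.$$
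Apply Markov's inequality at the level $\exp\{k(v)L+\epsilon r\}$, and take a union bound using (S.13) and the $O(r)$ values of $u$. Then apply Lemma 1(ii) to the $e^{o(r)}$ possible vectors $v^\circ$. Since $\epsilon>0$ is arbitrary and $\rho_r\to0$,
$$\ell(v)\le-H(v^\circ)+k(v)L+o_P(r)\tag{S.15}$$
uniformly over $v\in\mathcal V$ with $\|v-\gamma\|_\infty\le3\rho_r$.

The statistic $\tilde\gamma$ is unbiased for $\gamma$ given $\Delta$. By Bernstein's inequality, $\|\tilde\gamma-\gamma\|_\infty\le\rho_r$ with probability tending to one. On this event:

- every feasible $v$ satisfies $\|v-\gamma\|_\infty\le3\rho_r$;
- $v^\circ$ is feasible whenever $v$ is;
- the vector $\gamma^*$ obtained by rounding $\gamma$ towards zero onto the grid is feasible, and $\|\gamma^*-\gamma\|^2\le s/r$.

Compare the maximizer $\hat\gamma$ with $\hat\gamma^\circ$. Equations (S.14)–(S.15) give $k(\hat\gamma)L/J\le o_P(r)$, so (S.14) applies to $\hat\gamma$ itself. Comparing $\hat\gamma$ with $\gamma^*$ then gives
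$$|\mathcal I|\,\mathcal C(\|\hat\gamma-\gamma\|^2)\le(1+1/J)sL+o_P(r).$$
Since $|\mathcal I|/r\to1-1/J$ and $\|\hat\gamma-\gamma\|\le2B$,
$$E\|\hat\gamma-\gamma\|^2\le\tau_J+o(1),\qquad\tau_J=\mathcal C^{-1}\{a(J+1)/(J-1)\}.\tag{S.16}$$
When $\tau=B^2$, the same bound holds trivially with $\tau_J=\tau$. In both cases $\tau_J\to\tau$ as $J\to\infty$.

**Step 2. The variance.** Put $\xi_t=Z_t^{\rm T}\Omega(Y_t^\circ-U_t\hat\gamma_{j(t)})$. Then
$$\hat\theta-\theta=M^{-1}N^{-1}\sum_t(\xi_t-M\Delta).$$
Replacing any pair $(U_t,Y_t^\circ)$ by its negative leaves every $\hat\gamma_j$ unchanged. Condition on $\Delta$, all the $Z_t$, and all these pairs up to sign. The signs are then independent. By symmetry of $U_t$ and the form of the normal density, the conditional mean of $\xi_t$ is
$$\bar\xi_t=\xi_t\tanh\{\Delta^{\rm T}Z_t^{\rm T}(\varepsilon_t+Z_t\Delta)\}.$$
The vectors $\xi_t-\bar\xi_t$ are therefore uncorrelated, even across folds, and
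$$E\Big\|DM^{-1}\sum_t(\xi_t-\bar\xi_t)\Big\|^2\le\sum_tE\|DM^{-1}\xi_t\|^2.$$
Cluster $t$ is independent of $(\Delta,\hat\gamma_{j(t)})$. Hence (S.16) gives
$$E\xi_t\xi_t^{\rm T}\preceq E\{Z_t^{\rm T}\Omega\Sigma(\tau_J)\Omega Z_t\}+o(1)I_d\preceq\{1+C(\tau_J-\tau)\}M+o(1)I_d.$$

Given $\Delta$ and the other folds, the $\bar\xi_t$ in one fold are independent, with mean $M\Delta$ and second moment at most $C\|\Delta\|^2$. Thus
$$E\Big\|\sum_t(\bar\xi_t-M\Delta)\Big\|^2\le CJrE\|\Delta\|^2=o(r).$$
Since $N/r\to1$, the risk is at most $\{1+C(\tau_J-\tau)\}V(g,\tau)+o(1)$. Taking $J$ large proves the first assertion. The second follows by choosing a nearly optimal $g_n$ and applying Theorem 1. ∎

### S4. Proof of Theorem 3

By (3.4), $\tau=B^2$, and we can fix $\alpha\in(0,1)$ and $u$ with
$$2(1-\lambda)a/(\alpha\kappa)<u<B^2.$$
In step (ii), given $Z_i$ and the past, the blocks of $x_i$ are independent and symmetric. The acceptance probability is therefore $2^{-k}g(Z_i)/\sup g$. Since $2^{-k}n\ge(nr)^{1/2}$ and $n/r\to\infty$, either half of the pool is exhausted with probability at most $e^{-r}$ for large $r$. We may thus analyze both steps on infinite streams.

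The accepted $Z_t$ are i.i.d. with density $g$. Selection in step (ii) does not affect the errors or the columns outside $\hat S$. As in Section S3, $E\|\Delta\|^2\le Cr^{-1/2}$.

**Step 1. Screening.** Suppose that $\|\Delta\|\le r^{-1/8}$ and $\gamma_l=0$. Given $\Delta$, the summands $U_{tl}^{\rm T}\Omega Y_t^\circ$ are independent, centered and uniformly sub-Gaussian. Their variance is
$${\rm tr}\{\Omega K\Omega\Sigma(\|\gamma\|^2)\}+o(1)\le\kappa+o(1).$$
The threshold $(u/s)^{1/2}$ tends to zero, so Bernstein's inequality gives, for large $r$,
$$P(l\in\hat S\mid\Delta)\le2\exp\{-(1-o(1))\alpha r\kappa u/(2s)\}\le2e^{-(1-\lambda)L}.$$
Thus $E(|\hat S|\mid\Delta)\le s+2se^{\lambda L}$. Since $k\ge ce^{\lambda L}$, the block size bound $w=\lceil|\hat S|/k\rceil$ satisfies $E(w\mid\Delta)\le Cs$ for these $\Delta$. Hence $w=o_P(r)$.

Also, $E(\tilde\gamma_l-\gamma_l)^2\le C/r$ for every $l$. The triangle inequality on ${\rm supp}\,\gamma\setminus\hat S$ gives
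$$E\|\gamma_{\hat S^c}\|^2\le\{u^{1/2}+C(s/r)^{1/2}\}^2=u+o(1).\tag{S.17}$$

**Step 2. Balancing.** Condition on step (i), and consider a block of size $w'\ge1$. Restrict $x_t$ to its rows, let $S_t$ be the running sum in step (ii), and use the Frobenius norm. Then
$$\|S_{t+1}\|^2=\|S_t\|^2-2|\langle S_t,x_{t+1}\rangle|+\|x_{t+1}\|^2,$$
so $\|S_t\|^2\le Crw'$ always.

By symmetry, eligibility does not change the law of $|\langle S_t,x_{t+1}\rangle|$. Given the past, its second moment is at least $c\|S_t\|^2$ and its fourth moment is at most $C\|S_t\|^4$. By Hölder's inequality, its mean is at least $c\|S_t\|$. It follows that
$$E\|S_{t+1}\|^2\le\{1-c(rw')^{-1/2}\}E\|S_t\|^2+Cw',$$
and hence $E\|S_t\|^2\le Cw'\min\{(rw')^{1/2},r\}$.

The rows of $S_t$ within a block are exchangeable. The law of the accepted sequence is also invariant under changing the sign of one column of $U$ in every cluster, so distinct rows are centered and uncorrelated. Summing over the clusters of step (ii) and removing the conditioning, we obtain
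$$E\Big\|\sum_t\gamma_{\hat S}^{\rm T}x_{t,\hat S}\Big\|^2\le CB^2E\min\{(rw)^{1/2},r\}=o(r).\tag{S.18}$$

**Step 3. The risk.** We have
$$D(\hat\theta-\theta)=\frac1N\sum_tDM^{-1}Z_t^{\rm T}\Omega(U_t\gamma+\varepsilon_t)+\frac1N\sum_tDM^{-1}(Z_t^{\rm T}\Omega Z_t-M)\Delta.$$
The second term has mean square $o(1/r)$. In the first term, the contribution of step (ii) is centered given step (i), so the two steps are uncorrelated. Put $M'=E(Z_t^{\rm T}\Omega K\Omega Z_t)$. By (S.17)–(S.18), the risk is at most
$$V(g,\tau)-(1-\alpha)(B^2-u)\,{\rm tr}(DM^{-1}M'M^{-1}D^{\rm T})+o(1).$$
Since $\Omega K\Omega\succeq c\,\Omega$, this is at most $(1-c')V(g,\tau)+o(1)$, where $c'>0$ does not depend on $g$.

Finally, because $n/r\to\infty$, $V_n(\tau)$ converges to the infimum of $V(g,\tau)$ over bounded densities $g$. This infimum is positive because $Z_i$ is bounded. Choosing a bounded $g$ sufficiently close to optimal completes the proof. ∎
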